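\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newcommand{\mb}{\mathbf}
\newcommand{\x}{{\mathbf x}}
\newcommand{\B}{{\mathbf B}}
\newcommand{\D}{{\mathbf D}}
\newcommand{\G}{{\mathbf G}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\Si}{{\mathbf \Sigma}}
\newcommand{\La}{{\mathbf \Lambda}}
\newcommand{\DSi}{{\mathbf{\Delta\Sigma}}}
\newcommand{\prof}{{\boldsymbol\eta}}
\newcommand{\CP}{{\mathit{CP}}}
\newcommand{\Dcp}{{\mathcal D_{cp}}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}

\title{Identifiability of causal cyclic graphs under shift interventions:\\ A proof by comparing entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the identifiability theorem for {\sc backShift}, due to Rothenh\"ausler, Heinze, Peters and Meinshausen. The theorem says exactly when covariance differences between environments determine a linear causal model with feedback and hidden variables. Its main step, the uniqueness of a joint diagonalizer up to the order and scale of its rows, has been proved by dimension counts, rank arguments and eigenspace decompositions. We read it off from the entries of one matrix equation, for all environments at once. Both directions of the theorem are proved under the original assumptions, without auxiliary lemmas and without a separate treatment of degenerate cases.
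\end{abstract}

\section{Introduction}

A causal system that is observed in several environments can reveal its structure even if nobody has recorded how the environments differ. We consider $p$ variables whose equilibrium in environment $j$ satisfies
\begin{equation}\label{eq:model}
\x_j=\B\x_j+\mb c_j+\mb e_j .
\end{equation}
The matrix $\B\in\mathbb R^{p\times p}$ of direct effects is the target, $\mb c_j$ is an unobserved random shift, and $\mb e_j$ is noise, whose components may be correlated through hidden causes. The graph of $\B$ may have cycles. Their strength is measured by the \emph{cycle-product}, which for a $(p\times p)$-matrix $\mb M$ is
\begin{equation}\label{eq:CP}
\CP(\mb M):=\max\ \prod_{i=1}^{r}|\mb M_{m_{i+1},m_i}| ,
\end{equation}
where the maximum runs over $2\le r\le p$ and distinct indices $m_1,\dots,m_r$, with $m_{r+1}=m_1$.

Linear cyclic models have been learned from non-Gaussian noise \cite{lacerda} and from interventions with known targets \cite{hyttinen}. For unknown shifts, Rothenh\"ausler et al.\ \cite{backshift} recover $\mb I-\B$ by jointly diagonalizing differences of covariance matrices, and they characterize when the answer is unique. Their main step shows that any two joint diagonalizers have the same rows up to order and scale. For each row, they use an orthogonal complement and a dimension count to make a family of vectors collinear. They then introduce a proportionality constant for each pair of environments and eliminate coordinates with suitably chosen pairs.

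The conclusion of this step is classical. It is a case of the uniqueness theorems for three-way arrays of Jennrich, Harshman and Kruskal \cite{harshman,kruskal}, and it is stated for joint diagonalization in \cite{afsari,kleinsteuber}. The usual proof chooses a generic, hence invertible, linear combination of the matrices, divides by it and matches eigenspaces; see \cite{leurgans} and the concise version in \cite[Lemma~1 and Corollary~2]{rhodes}. A proof by rank arguments is given in \cite[Appendix~B]{koiran}. Econometricians meet the same question as identification through heteroskedasticity \cite{rigobon,lanne}, whose main results were recently organized around one elementary lemma \cite{milunovich}. There the matrices are positive definite. As in \cite{lanne}, one can whiten, which makes the change of basis orthogonal, and then compare entries in a commutation relation. Covariance differences cannot in general be whitened.

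Our observation is that the comparison of entries works with no preparation at all. If $\G$ is invertible and both $\La_j$ and $\La'_j=\G\La_j\G^T$ are diagonal, then
\begin{equation}\label{eq:idea}
\G\La_j=\La'_j\G^{-T}.
\end{equation}
Every entry on either side is a single product. We need to know nothing about $\G^{-T}$, because it only contributes a factor that does not depend on $j$. This settles the main step. The two remaining ideas, multiplying around a cycle and perturbing two rows, are taken from \cite{backshift}, and we give them in shortened form.

Section~\ref{sec:method} sets up the diagonalization problem. Section~\ref{sec:identifiability} states the theorem and explains what the proof saves, and Section~\ref{sec:example} gives an example. The complete proof is in Appendix~\ref{sec:proof}.

\section{Method}\label{sec:method}

We recall the population version of {\sc backShift} \cite{backshift} and derive the few facts about it that we use.

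\subsection{Notation}

Let $\J$ be a finite set of at least two environments. We take $p\ge2$, since for $p=1$ there is no edge to identify. All random vectors have finite second moments. For $\mb a\in\{\x,\mb c\}$, put
\[
\Si_{\mb a,j}:=\mathrm{Cov}(\mb a_j),\qquad
\DSi_{\mb a,j}:=\Si_{\mb a,j}-\frac1{|\J|-1}\sum_{j'\ne j}\Si_{\mb a,j'} ,
\]
and abbreviate $\La_j:=\DSi_{\mb c,j}$.

The function $\CP$ is continuous, being a maximum of finitely many continuous functions. It ignores signs and diagonal entries, and the reverse of a cycle is a cycle. Hence $\CP(\mb I-\mb M)=\CP(\mb M)=\CP(\mb M^T)$.

\subsection{Assumptions}

The hypotheses are those of \cite{backshift}.
\begin{enumerate}[(A)]
\item Equation~\eqref{eq:model} holds with a matrix $\B$ that has zero diagonal and $\CP(\B)<1$, and for which $\D:=\mb I-\B$ is invertible.
\item Neither $\B$ nor the law of $\mb e_j$ depends on $j$, and $\mathrm{Cov}(\mb c_j,\mb e_j)=0$ for every $j$.
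\item Every $\Si_{\mb c,j}$ is diagonal.
\end{enumerate}

\subsection{Population method}

Let $\Dcp$ be the set of invertible real $(p\times p)$-matrices $\D'$ with unit diagonal and $\CP(\mb I-\D')=\CP(\D')<1$. The method solves
\begin{equation}\label{eq:problem}
\min_{\D'\in\Dcp}\ \sum_{j\in\J}\sum_{k\ne l}\big(\D'\DSi_{\x,j}\D'^T\big)_{k,l}^2 .
\end{equation}
Taking covariances in $\D\x_j=\mb c_j+\mb e_j$ gives $\D\Si_{\x,j}\D^T=\Si_{\mb c,j}+\mathrm{Cov}(\mb e_j)$. By (B), the noise term cancels in the differences, so $\D\DSi_{\x,j}\D^T=\La_j$. This matrix is diagonal by (C), and $\D\in\Dcp$ by (A). Thus $\D$ solves~\eqref{eq:problem}, and the minimum is zero. Any candidate can be written as $\D'=\G\D$, and then $\D'\DSi_{\x,j}\D'^T=\G\La_j\G^T$. Therefore
\begin{equation}\label{eq:solutions}
\G\D\text{ solves~\eqref{eq:problem}}
\iff
\G\D\in\Dcp\ \text{ and }\ \G\La_j\G^T\text{ is diagonal for all }j\in\J .
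\end{equation}

\section{Identifiability}\label{sec:identifiability}

Write $\eta_{j,k}:=(\La_j)_{k,k}$, and call
\[
\prof_k:=(\eta_{j,k})_{j\in\J}\in\mathbb R^{\J}
\]
the \emph{profile} of variable $k$. The following is Theorem~1 of \cite{backshift}, with the convention $k\ne l$, which is implicit there, written out. We prove it in Appendix~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that (A), (B) and (C) hold. Then $\mb I-\B$ is the only solution of~\eqref{eq:problem} if and only if every pair of variables $k\ne l$ admits environments $j,j'\in\J$ with
\begin{equation}\label{eq:condition}
\eta_{j,k}\,\eta_{j',l}\ne\eta_{j,l}\,\eta_{j',k}.
\end{equation}
\end{theorem}

The condition asks for a nonzero $2\times2$ minor of the matrix with columns $\prof_k,\prof_l$. In other words, \emph{the profiles are pairwise linearly independent}, and we use the condition only in this form.

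The proof works with whole profiles and never selects an environment. The $(m,k)$ entry of~\eqref{eq:idea} shows that $\G_{m,k}\ne0$ makes $\prof_k$ a multiple of a vector that depends only on $m$. Two nonzero entries in one row of $\G$ thus give two dependent profiles. This replaces the orthogonal complement, the dimension count, the proportionality constants and the elimination in \cite{backshift}. It also avoids the generic combination and the eigenspaces of the spectral proof. Conversely, the two coefficients of a linear relation between profiles serve directly as the off-diagonal entries of a matrix $\G$. No ratio of variances is formed, so the separate case for a vanishing profile in \cite{backshift} disappears.

Profiles also explain the number of environments found in \cite[Corollary~2]{backshift}; see Appendix~\ref{sec:cor}.

\begin{cor}\label{cor:three}
Suppose that (A), (B) and (C) hold.
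\begin{enumerate}[(i)]
\item If $|\J|=2$, then~\eqref{eq:problem} has more than one solution.
\item If $|\J|\ge3$ and the variances $(\Si_{\mb c,j})_{k,k}$ are drawn from a joint Lebesgue density, then~\eqref{eq:problem} almost surely has exactly one solution.
\end{enumerate}
\end{cor}

\section{Example}\label{sec:example}

A small example shows why the classical shortcuts do not apply as they stand. Take $p=|\J|=3$, any $\B$ as in (A), and
\[
\Si_{\mb c,1}=\mathrm{diag}(1,0,2),\qquad
\Si_{\mb c,2}=\mathrm{diag}(2,1,0),\qquad
\Si_{\mb c,3}=\mathrm{diag}(0,2,1).
\]
Then $\La_j=\frac32(\Si_{\mb c,j}-\mb I)$, and the profiles are
\[
\prof_1=\tfrac32(0,1,-1),\qquad \prof_2=\tfrac32(-1,0,1),\qquad \prof_3=\tfrac32(1,-1,0).
\]
They are pairwise independent, so $\B$ is identified. However, every $\La_j$ has trace zero. No linear combination of the $\La_j$, and hence none of the $\DSi_{\x,j}$, is positive definite, which rules out whitening. Every $\DSi_{\x,j}$ is also singular, so a spectral proof must first construct a matrix to divide by. Equation~\eqref{eq:idea} inverts only $\G$, which is invertible by the definition of the problem.

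\section{Conclusion}

We have proved the identifiability theorem of \cite{backshift} at full strength by direct computation. Moving one factor to the other side of the diagonalization equation shows that a row of a competing solution can only mix variables with dependent profiles. The bound on the cycle-product then fixes the order of the rows, and any dependent pair of profiles yields a second solution.

\newpage
\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

\section{Identifiability -- Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
``if'': Suppose that the profiles are pairwise independent and that $\D'=\G\D$ solves~\eqref{eq:problem}. By~\eqref{eq:solutions}, $\G$ is invertible and each $\La'_j:=\G\La_j\G^T$ is diagonal. Put $\prof'_m:=((\La'_j)_{m,m})_{j\in\J}$. The $(m,k)$ entries of the equations $\G\La_j=\La'_j\G^{-T}$, $j\in\J$, read
\begin{equation}\label{eq:key}
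\G_{m,k}\,\prof_k=(\G^{-1})_{k,m}\,\prof'_m .
\end{equation}
Two nonzero entries in row $m$ of $\G$ would make two profiles multiples of $\prof'_m$, and hence dependent. So each row has at most one nonzero entry. As $\G$ is invertible, these entries lie at the positions $(m,\sigma(m))$ for a permutation $\sigma$.

Row $m$ of $\D'$ is thus $\G_{m,\sigma(m)}$ times row $\sigma(m)$ of $\D$. Both matrices have unit diagonal, so columns $\sigma(m)$ and $m$ of this relation give, in turn,
\[
\D'_{m,\sigma(m)}=\G_{m,\sigma(m)}
\qquad\text{and}\qquad
1=\D'_{m,\sigma(m)}\,\D_{\sigma(m),m}.
\]
If $\sigma$ had a cycle $C$ of length at least two, we would get
\[
1=\prod_{m\in C}|\D'_{m,\sigma(m)}|\ \prod_{m\in C}|\D_{\sigma(m),m}|\ \le\ \CP(\D')\,\CP(\D)<1 .
\]
Hence $\sigma$ is the identity and $\G_{m,m}=\D'_{m,m}=1$ for all $m$. So $\G=\mb I$ and $\D'=\D$.

\medskip
``only if'': Suppose that $a\prof_k+b\prof_l=0$ with $k\ne l$ and $(a,b)\ne(0,0)$. Let $\G_t$ be the identity matrix with its $(l,k)$ entry replaced by $ta$ and its $(k,l)$ entry replaced by $tb$. Distinct rows of $\G_t$ have disjoint supports, except for rows $k$ and $l$, and for these
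\[
(\G_t\La_j\G_t^T)_{k,l}=t\,(a\eta_{j,k}+b\eta_{j,l})=0 .
\]
So every $\G_t\La_j\G_t^T$ is diagonal, and it stays diagonal if the rows of $\G_t$ are rescaled.

For $t$ near zero, divide each row of $\G_t\D$ by its diagonal entry, which is near one. The result is $\D_t=\mb S_t\G_t\D$, with $\mb S_t$ diagonal and invertible. It has unit diagonal and tends to $\D$ as $t\to0$. By continuity of $\det$ and $\CP$, it lies in $\Dcp$ for small $t$, and then it solves~\eqref{eq:problem} by~\eqref{eq:solutions}. For $t\ne0$ the matrix $\mb S_t\G_t$ is not diagonal, so $\D_t\ne\D$.
\end{proof}

\section{Number of environments -- Proof of Corollary~\ref{cor:three}}\label{sec:cor}

\begin{proof}
(i) The $\La_j$ sum to zero. For $|\J|=2$, all profiles are therefore multiples of $(1,-1)$, and Theorem~\ref{thm:main} gives a second solution.

(ii) Fix $k\ne l$ and $j\ne j'$. The minor $\eta_{j,k}\eta_{j',l}-\eta_{j,l}\eta_{j',k}$ is a polynomial in the intervention variances. If $(\Si_{\mb c,j})_{k,k}=(\Si_{\mb c,j'})_{l,l}=1$ and all other variances vanish, its value is $1-(|\J|-1)^{-2}\ne0$. The polynomial is thus nonzero, and its zero set is Lebesgue null. Hence~\eqref{eq:condition} holds almost surely for all of the finitely many pairs $k\ne l$, and Theorem~\ref{thm:main} applies.
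\end{proof}

\end{document}
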